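# A Short Convergence Proof for Zeroth and First Order Stochastic Frank-Wolfe Algorithms with Affine Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akhtar and Rajawat showed that two momentum-based stochastic Frank-Wolfe methods, MOST-FW and MOST-FW⁺, reduce the optimality gap and the constraint violation at the rates $O(k^{-1/2})$ and $O(k^{-1/4})$, respectively. We give one short proof of both theorems, with constants no larger than the published ones. The two methods turn out to be the same iteration. Its gradient error is a martingale average up to a small bias, and its distance from feasibility is controlled by expanding one square, as in Blackwell's approachability theorem. No smoothing inequalities or lemmas on recursive sequences are needed. The argument treats first- and zeroth-order oracles together and extends to the trimmed variants in a few lines.

## I. Introduction

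This note concerns the two problems

$$
(\mathcal P)\quad \min_{x\in\mathcal C} f(x)\ \text{ s.t. } Gx\in\mathcal X,
\qquad\qquad
(\mathcal P^+)\quad \min_{x\in\mathcal C} f(x)\ \text{ s.t. } G(\xi)x\in\mathcal X(\xi)\ \text{ a.s.}
$$

Here $f(x)=\mathbb E f(x,\xi)$ is convex, $\mathcal C\subset\mathbb R^m$ is compact and convex, and $\mathcal X,\mathcal X(\xi)\subseteq\mathbb R^n$ are closed and convex. An algorithm may project onto $\mathcal X$ or $\mathcal X(\xi)$, but it reaches $\mathcal C$ only through a linear minimization oracle (LMO). Semidefinite programs with many affine constraints are the typical example.

Akhtar and Rajawat [1] introduced the Frank-Wolfe (FW) methods MOST-FW for $\mathcal P$ and MOST-FW⁺ for $\mathcal P^+$, each drawing one sample per iteration. Their main result [1, Theorems 1 and 2] bounds the expected optimality gap and constraint violation by $O(k^{-1/2})$ for the first method and $O(k^{-1/4})$ for the second. We reprove it for the same algorithms and parameters.

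### A. Related Work

*1) FW with a quadratic penalty.* Yurtsever et al. [2] analyzed FW with an increasing penalty through the smoothing framework of Tran-Dinh et al. [3]. Stochastic versions followed in [4], [5] and [1], and Dresdner et al. [6] state a generic form of the recursion these analyses share. We keep their potential, the optimality gap plus a penalty, and their use of a Lagrange multiplier to extract feasibility from it. We know of no later proof of the theorems of [1].

*2) Momentum-based tracking.* The gradient estimator is due to Cutkosky and Orabona [7]. For a fixed smooth objective, its error is written as a martingale in [8], [9] and [10]. Our Lemma 1 uses this device in the form closest to Dahan and Levy [10], and places the growing penalty and the finite-difference error inside the same increments.

*3) Approachability.* Bounding the distance of an average from a convex set by reusing the previous projection is Blackwell's argument [11]. A recent combination of approachability and FW appears in [12]. The projection inequality that we use also serves to compare FW gaps in [13, Lemma 4.4].

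### B. Contributions

The ingredients above are known. Our contribution is a proof built from them that removes most of the steps of [1].

- We observe that MOST-FW is exactly MOST-FW⁺ applied to a deterministic constraint, so only one iteration needs analysis.
- One identity bounds the tracking error for both problems and both oracles.
- Blackwell's step contracts the squared distance by $1-2\eta$, while the objective gap contracts by $1-\eta$. The spare $\eta$ pays for the increase of the penalty. This replaces the smoothing framework, and we never differentiate the penalty.

| Step | Proof in [1] | This note |
|---|---|---|
| Tracking error | Two lemmas, each split by oracle | One identity |
| Penalized gap | Two lemmas, both redone for trimming | One pathwise inequality |
| Changing penalty | Smoothness of the Moreau envelope and two dual inequalities from [3] | Expansion of a square |
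| Rates | A two-case lemma on recursions | A sum is bounded by its length times its largest term |
| Feasibility | Separate results from [4] and [5] | One quadratic inequality |

One numerical coefficient printed in [1, Theorem 1] is smaller than the proof there supports. We recover it by a short variance computation, Lemma 3, which is needed for nothing else.

Section II describes the algorithms, Section III contains the analysis, and Section IV concludes.

**Notation:** Norms are Euclidean for vectors and spectral for matrices. The projection onto $\mathcal X$ is $\Pi_{\mathcal X}$. We fix a solution $x^\star$ and put $f^\star=f(x^\star)$. The symbol $\mathbb E_\xi$ averages over a fresh sample with everything else fixed. All random objects, including the LMO's tie-breaking rule, are measurable.

## II. Algorithm Development

We regard $\mathcal P$ as the case of $\mathcal P^+$ in which $G$ and $\mathcal X$ do not depend on $\xi$. Define

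$$
r(x,\xi)=G(\xi)x-\Pi_{\mathcal X(\xi)}(G(\xi)x),\qquad p(x,\xi)=G(\xi)^{\mathsf T}r(x,\xi),\qquad p(x)=\mathbb E_\xi\, p(x,\xi).
$$

With a first-order oracle, set $g_k(x,\xi)=\nabla f(x,\xi)$. With a zeroth-order oracle, set

$$
g_k(x,\xi)=\sum_{i=1}^m\frac{f(x+\rho_ke_i,\xi)-f(x-\rho_ke_i,\xi)}{2\rho_k}\,e_i,\qquad 0<\rho_k\le\frac{D}{\sqrt m\,(k+1)},
$$

where the $e_i$ are the coordinate vectors and $D$ bounds the diameter of $\mathcal C$. As in the proofs of [1], the radius $\rho_k$ is used whenever the point $x_k$ is queried.

### A. Performance Metrics

Put $d(x)=(\mathbb E_\xi\|r(x,\xi)\|^2)^{1/2}$. We bound the optimality gap $\mathbb Ef(x_k)-f^\star$ and the root-mean-square violation

$$
\delta_k=\big(\mathbb E\,d(x_k)^2\big)^{1/2}.
$$

By Jensen's inequality, $\delta_k$ dominates the mean violation $\mathbb E\,\mathbb E_\xi\|r(x_k,\xi)\|$ used in [1].

### B. MOST-FW and MOST-FW⁺

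Fix $x_1\in\mathcal C$ and independent copies $\xi_1,\xi_2,\dots$ of $\xi$. The parameters of [1] are $\gamma_k=1/k$, $\eta_k=2/(k+1)$ and, for a constant $\mu_c>0$,

$$
\mu_k=\mu_c\,k^{-1/2}\quad\text{(MOST-FW)},\qquad \mu_k=\mu_c\,(k+1)^{-1/4}\quad\text{(MOST-FW}^+).
$$

Write $\beta_k=1/\mu_k$ and $\beta_0=0$. In both cases $\beta_k$ increases and $\beta_k/k$ decreases, so

$$
(1-1/k)\,\beta_k\le\beta_{k-1}\le\beta_k\qquad(k\ge1). \tag{1}
$$

With $h_k(\xi)=g_k(x_k,\xi)+\beta_kp(x_k,\xi)$, MOST-FW⁺ performs

$$
y_k=h_k(\xi_k)+(1-\gamma_k)\big(y_{k-1}-h_{k-1}(\xi_k)\big), \tag{2}
$$

$$
z_k\in\arg\min_{z\in\mathcal C}\langle y_k,z\rangle,\qquad x_{k+1}=x_k+\eta_k(z_k-x_k). \tag{3}
$$

Terms with index $0$ always carry a zero coefficient. Multiplying (2) by $k$ and summing gives

$$
k\,y_k=\sum_{j=1}^ku_j(\xi_j),\qquad u_j(\xi):=j\,h_j(\xi)-(j-1)\,h_{j-1}(\xi). \tag{4}
$$

MOST-FW applies (2) to $g_k(x_k,\cdot)$ alone and adds $\beta_kp(x_k)$ to the result before calling the LMO. This produces the same vector. Indeed, under $\mathcal P$ the penalty terms in (4) do not depend on the argument $\xi$, so they telescope to $k\beta_kp(x_k)$. Hence (2)–(3) describe both methods.

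### C. Trimmed MOST-FW and MOST-FW⁺

The trimmed methods store the last vector sent to the LMO. If $k=1$ or $\|y_k-v_{k-1}\|\ge\tau_k$, they set $v_k=y_k$ and call the LMO. Otherwise they keep $v_k=v_{k-1}$ and $z_k=z_{k-1}$. By induction,

$$
z_k\in\arg\min_{z\in\mathcal C}\langle v_k,z\rangle,\qquad \|v_k-y_k\|\le\tau_k. \tag{5}
$$

The untrimmed methods correspond to $\tau_k=0$.

## III. Convergence Analysis

We work under the hypotheses of [1].

**Assumption 1** (Smoothness). Each $\nabla f(\cdot,\xi)$ is $L$-Lipschitz on $\mathcal C$. For the zeroth-order oracle this includes the finite-difference segments, as the error bound used in [1] also requires.

**Assumption 2** (Compact domain). The diameter of $\mathcal C$ is at most $D$.

**Assumption 3** (Bounded variance). For $x\in\mathcal C$, the vector $\nabla f(x,\xi)$ has mean $\nabla f(x)$, and $\mathbb E_\xi\|\nabla f(x,\xi)-\nabla f(x)\|^2\le\sigma^2$.

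**Assumption 4** (Bounded spectral norm). $\|G(\xi)\|^2\le L_G$.

**Assumption 5** (Dual solution). There is a multiplier $\lambda^\star$ with $\|\lambda^\star\|^2:=\mathbb E_\xi\|\lambda^\star(\xi)\|^2<\infty$ such that

$$
f(x)+\mathbb E_\xi\langle\lambda^\star(\xi),\,G(\xi)x-q(\xi)\rangle\ge f^\star
$$

for all $x\in\mathcal C$ and all square-integrable $q$ with $q(\xi)\in\mathcal X(\xi)$ a.s.

In [1], Assumption 5 is stated as Slater's condition. That condition is used only to supply this multiplier, whose norm appears in the theorems. Choosing $q(\xi)=\Pi_{\mathcal X(\xi)}(G(\xi)x)$ and applying Cauchy–Schwarz gives

$$
f(x)-f^\star\ge-\|\lambda^\star\|\,d(x)\qquad(x\in\mathcal C). \tag{6}
$$

We record two more elementary facts. First, the $i$-th central difference is the average of $\partial_if(x+te_i,\xi)$ over $|t|\le\rho_k$, so it lies within $L\rho_k/2$ of $\partial_if(x,\xi)$. Thus, for either oracle,

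$$
b_k(\xi):=g_k(x_k,\xi)-\nabla f(x_k,\xi)\quad\text{satisfies}\quad k\|b_k(\xi)\|\le LD/2. \tag{7}
$$

Second, a projection onto a closed convex set satisfies $\langle w-\Pi w,\Pi w'-\Pi w\rangle\le0$. Adding this to the same inequality with $w$ and $w'$ exchanged gives

$$
\|r(x,\xi)-r(x',\xi)\|^2\le\big\langle r(x,\xi)-r(x',\xi),\,G(\xi)(x-x')\big\rangle .
$$

Hence $r(\cdot,\xi)$ is $\sqrt{L_G}$-Lipschitz and $p(\cdot,\xi)$ is $L_G$-Lipschitz. Both vanish at $x^\star$ almost surely, so for $x\in\mathcal C$,

$$
\|r(x,\xi)\|^2\le\langle p(x,\xi),x-x^\star\rangle,\qquad \|p(x,\xi)\|\le L_GD,\qquad d(x)^2\le L_GD^2. \tag{8}
$$

The proof has two steps. Lemma 1 shows that $y_k$ is close to

$$
\nabla_k:=\nabla f(x_k)+\beta_kp(x_k).
$$

Lemma 2 shows that calling the LMO near $\nabla_k$ controls the objective and the distance together.

### A. Convergence Analysis of MOST-FW and MOST-FW⁺

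**Lemma 1.** *Let $\theta=0$ for $\mathcal P$ and $\theta=1$ for $\mathcal P^+$. Under Assumptions 1–4, with or without trimming,*

$$
\mathbb E\|y_k-\nabla_k\|\le\frac{\sigma_k}{\sqrt k},\qquad \sigma_k:=\sigma+4LD+4\theta\beta_kL_GD .
$$

*Proof.* The means $\mathbb E_\xi u_j$ telescope to $k\,\mathbb E_\xi h_k=k\nabla_k+k\,\mathbb E_\xi b_k$. Therefore (4) gives

$$
k(y_k-\nabla_k)=\sum_{j=1}^k\big(u_j(\xi_j)-\mathbb E_\xi u_j\big)+k\,\mathbb E_\xi b_k. \tag{9}
$$

The function $u_j$ is determined by $\xi_1,\dots,\xi_{j-1}$, so the summands are martingale differences. To bound their variance, write

$$
\begin{aligned}
u_j(\xi)=\nabla f(x_j,\xi)
&+\Big[(j-1)\big(\nabla f(x_j,\xi)-\nabla f(x_{j-1},\xi)\big)+j\,b_j(\xi)-(j-1)\,b_{j-1}(\xi)\Big]\\
&+\Big[(j-1)\beta_{j-1}\big(p(x_j,\xi)-p(x_{j-1},\xi)\big)+\big(j\beta_j-(j-1)\beta_{j-1}\big)p(x_j,\xi)\Big].
\end{aligned}
$$

We have $(j-1)\|x_j-x_{j-1}\|\le2D$ by (3), and $0\le j\beta_j-(j-1)\beta_{j-1}\le2\beta_j$ by (1). So the first bracket has norm at most $3LD$, by (7). The second has norm at most $4\beta_jL_GD$, by (8), and under $\mathcal P$ it does not depend on $\xi$.

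Centering removes constants and does not increase the $L^2$ norm. The triangle inequality thus gives, for $j\le k$,

$$
\big(\mathbb E_\xi\|u_j-\mathbb E_\xi u_j\|^2\big)^{1/2}\le\sigma+3LD+4\theta\beta_kL_GD=\sigma_k-LD .
$$

By orthogonality, the sum in (9) has $L^2$ norm at most $\sqrt k\,(\sigma_k-LD)$. The last term of (9) has norm at most $LD/2$. Dividing by $k$ proves the claim. ∎

For the next lemma, put

$$
S_k=f(x_{k+1})-f^\star+\frac{\beta_k}{2}\,d(x_{k+1})^2,\qquad A_k=\frac{k(k+1)}2,\qquad t_k=\frac{k}{k+1}\|z_k-x_k\|^2\le D^2 .
$$

**Lemma 2.** *Under Assumptions 1, 2 and 4, every run satisfies*

$$
A_kS_k\le\sum_{j=1}^k\Big(jD\,\|v_j-\nabla_j\|+(L+\beta_jL_G)\,t_j\Big).
$$

*Proof.* Fix $j$ and write $x,z,\eta$ for $x_j,z_j,\eta_j$. Smoothness of $f$, followed by the convexity bound $\langle\nabla f(x),x^\star-x\rangle\le f^\star-f(x)$, gives

$$
f(x_{j+1})-f^\star\le(1-\eta)\big(f(x)-f^\star\big)+\eta\langle\nabla f(x),z-x^\star\rangle+\tfrac12\eta^2L\|z-x\|^2. \tag{10}
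$$

The distance from $G(\xi)x_{j+1}$ to $\mathcal X(\xi)$ is at most its distance to the old projection $\Pi_{\mathcal X(\xi)}(G(\xi)x)$. Expanding the square and using the first inequality of (8),

$$
\begin{aligned}
d(x_{j+1})^2&\le\mathbb E_\xi\|r(x,\xi)+\eta\,G(\xi)(z-x)\|^2\\
&\le(1-2\eta)\,d(x)^2+2\eta\langle p(x),z-x^\star\rangle+\eta^2L_G\|z-x\|^2.
\end{aligned}\tag{11}
$$

Since $1/j\le\eta\le1$, (1) yields $(1-2\eta)\beta_j\le(1-\eta)^2\beta_j\le(1-\eta)\beta_{j-1}$. Adding $\beta_j/2$ times (11) to (10) therefore gives

$$
S_j\le(1-\eta)S_{j-1}+\eta\langle\nabla_j,z-x^\star\rangle+\tfrac12\eta^2(L+\beta_jL_G)\|z-x\|^2 .
$$

By (5), $\langle v_j,z-x^\star\rangle\le0$, so $\langle\nabla_j,z-x^\star\rangle\le D\|v_j-\nabla_j\|$. Multiply by $A_j$ and sum over $j$, using $A_j(1-\eta_j)=A_{j-1}$, $A_j\eta_j=j$ and $A_0=0$. ∎

These two lemmas already give the rates. The next one, proved in the Appendix, improves the trivial estimate from $t_j\le D^2$ by a factor of two.

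**Lemma 3.** *Under Assumption 2, $\ \sum_{j=1}^k\sqrt j\;t_j\le\frac12D^2k\sqrt{k+1}$.*

**Theorem 1.** *Let Assumptions 1–5 hold. Put $(a,\kappa)=(\frac12,1)$ for MOST-FW on $\mathcal P$, and $(a,\kappa)=(\frac14,11)$ for MOST-FW⁺ on $\mathcal P^+$. For either oracle and every $k\ge2$:*

*(a) Optimality gap:*

$$
\mathbb Ef(x_k)-f^\star\le\varepsilon_k:=\frac{2\sigma D+10LD^2}{\sqrt k}+\frac{\kappa L_GD^2}{\mu_c\,k^a}.
$$

*(b) Constraint violation:*

$$
\delta_k\le\frac{2\mu_c\|\lambda^\star\|+2\sqrt{\sigma D\mu_c}+5D\sqrt{L\mu_c}+D\sqrt{(2\kappa+1)L_G}}{k^a}.
$$

*Proof.* (a) Apply Lemma 2 at index $k-1$ with $v_j=y_j$. For $j<k$, Lemma 1 gives $j\,\mathbb E\|y_j-\nabla_j\|\le\sqrt k\,\sigma_k$. Hence

$$
\mathbb ES_{k-1}\le\frac{2D\sigma_k}{\sqrt k}+\frac{2LD^2}{k}+\frac{2L_G}{k(k-1)}\sum_{j<k}\beta_jt_j. \tag{12}
$$

The terms containing $\sigma$ or $L$ total at most $(2\sigma D+10LD^2)/\sqrt k$. It remains to bound those containing $L_G$.

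- For MOST-FW, $\theta=0$. The last term of (12) is at most $L_GD^2/(\mu_c\sqrt k)$ by Lemma 3.
- For MOST-FW⁺, the bound $\beta_jt_j\le\beta_kD^2$ gives a total of at most $(8+2/\sqrt k)\beta_kL_GD^2/\sqrt k$. Since $k\ge2$, we have $\beta_k\le(3k/2)^{1/4}/\mu_c$, and $(8+\sqrt2)(3/2)^{1/4}<11$.

In both cases,

$$
\mathbb Ef(x_k)-f^\star+\tfrac12\beta_{k-1}\delta_k^2=\mathbb ES_{k-1}\le\varepsilon_k, \tag{13}
$$

which proves (a).

(b) By (6), $\mathbb Ef(x_k)-f^\star\ge-\|\lambda^\star\|\delta_k$. By (1) and (8), $\beta_{k-1}\delta_k^2\ge\beta_k(\delta_k^2-L_GD^2/k)$. Insert both into (13) and multiply by $2\mu_k$:

$$
\delta_k\big(\delta_k-2\mu_k\|\lambda^\star\|\big)\le2\mu_k\varepsilon_k+L_GD^2/k .
$$

If the bracket is positive, the left side is at least its square. In all cases, therefore,

$$
\delta_k\le2\mu_k\|\lambda^\star\|+\sqrt{2\mu_k\varepsilon_k+L_GD^2/k}. \tag{14}
$$

Since $\mu_k\le\mu_ck^{-a}$ and $a\le\frac12$, the radicand is at most $k^{-2a}\big(4\sigma D\mu_c+20L\mu_cD^2+(2\kappa+1)L_GD^2\big)$. Subadditivity of the square root gives (b). ∎

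*Remark 1:* Theorem 1 implies [1, Theorems 1 and 2] with their printed constants. The table lists the coefficients that multiply $k^{-a}$.

| | Gap: $\sigma D,\ LD^2,\ L_GD^2/\mu_c$ | Violation: $\mu_c\Vert\lambda^\star\Vert,\ \sqrt{\sigma D\mu_c},\ D\sqrt{L\mu_c},\ D\sqrt{L_G}$ |
|---|---|---|
| MOST-FW in [1] | $8\sqrt3,\ 41,\ 1$ | $2,\ 6,\ 10,\ 2$ |
| MOST-FW here | $2,\ 10,\ 1$ | $2,\ 2,\ 5,\ \sqrt3$ |
| MOST-FW⁺ in [1] | $32\sqrt6,\ 280,\ 248$ | $2,\ 18,\ 34,\ 32$ |
| MOST-FW⁺ here | $2,\ 10,\ 11$ | $2,\ 2,\ 5,\ \sqrt{23}$ |

Part (b) also holds at $k=1$, by (8). The gap bounds, here and in [1], must exclude the arbitrary starting point. For example, take $f(x,\xi)=x$, $\mathcal C=[0,1]$, $G=0$, $\mathcal X=\{0\}$ and $x_1=1$. Then $\sigma=L=L_G=0$, but the initial gap is $1$.

*Remark 2:* Without Lemma 3, the bound $\beta_jt_j\le\beta_kD^2$ proves Theorem 1 for MOST-FW with $\kappa=2$. The argument written in [1] supports the coefficient $8$ in this place: the proof of its Lemma 2(b) drops a factor $2$ when substituting for $\eta_k^2/2$, and then the factor $4$ from its Lemma 6. Our Lemma 3 shows that the printed coefficient $1$ is nevertheless valid.

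### B. Convergence Analysis of T-MOST-FW and T-MOST-FW⁺

**Theorem 2.** *For the trimmed methods with $\tau_k=\tau_0(k+1)^{-a}$, Theorem 1 holds after adding $2\tau_0D/k^a$ to the bound in (a) and $2\sqrt{\mu_c\tau_0D}/k^a$ to the bound in (b).*

*Proof.* Lemmas 1–3 apply as stated. By (5), for $j<k$,

$$
j\|v_j-\nabla_j\|\le j\|y_j-\nabla_j\|+\tau_0k^{1-a}.
$$

The right sides of (12) and (13) thus increase by at most $2\tau_0Dk^{-a}$. The radicand in (14) increases by at most $4\mu_c\tau_0Dk^{-2a}$. ∎

These are the rates of [1, Theorem 3]. The violation terms printed there omit the factor $\sqrt{\mu_c}$, which arises in that derivation too when the gap is multiplied by $\mu_k$.

## IV. Conclusion

The guarantees for MOST-FW and MOST-FW⁺ follow from the martingale identity (9) and the one-step inequalities (10) and (11). The two rates differ only because a random constraint contributes a term of order $\beta_k$ to $\sigma_k$. In (14) the multiplier term has order $1/\beta_k$. It is balanced against a gap term of order $\beta_k/k$ for $\mathcal P$ and $\beta_k/\sqrt k$ for $\mathcal P^+$, which explains the exponents $1/2$ and $1/4$.

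## Appendix: Proof of Lemma 3

We use the weighted form of the running-variance identity [14], and bound the variance by pairwise distances as in the usual proof of Jung's theorem. Multiplying

$$
\eta_j(1-\eta_j)\|z_j-x_j\|^2=(1-\eta_j)\|x_j\|^2+\eta_j\|z_j\|^2-\|x_{j+1}\|^2
$$

by $A_j$ gives $(j-1)t_j=A_{j-1}\|x_j\|^2+j\|z_j\|^2-A_j\|x_{j+1}\|^2$. Sum over $j$ and use $A_kx_{k+1}=\sum_{j\le k}jz_j$:

$$
\sum_{j=1}^k(j-1)t_j=\sum_{j=1}^kj\|z_j\|^2-A_k\|x_{k+1}\|^2=\frac1{A_k}\sum_{i<j\le k}ij\,\|z_i-z_j\|^2\le\frac{(k-1)(3k+2)}{12}D^2 .
$$

The last step uses $\sum_{i<j\le k}ij=\frac12\big(A_k^2-\sum_{j\le k}j^2\big)$.

For $k\ge2$, the right side is at most $\frac13k(k-1)D^2=\frac23D^2\sum_{j\le k}(j-1)$. So all partial sums of the sequence $(j-1)(t_j-\frac23D^2)$, $j\ge2$, are nonpositive. The weights $\sqrt j/(j-1)$ are positive and decreasing, and summation by parts gives

$$
\sum_{j=2}^k\sqrt j\,\big(t_j-\tfrac23D^2\big)\le0 .
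$$

Also $t_1\le D^2/2$. By Cauchy–Schwarz,

$$
\sum_{j=1}^k\sqrt j\;t_j\le\tfrac23D^2\sum_{j=1}^k\sqrt j\le\tfrac23D^2\sqrt{kA_k}=\tfrac{\sqrt2}{3}D^2k\sqrt{k+1}\le\tfrac12D^2k\sqrt{k+1}.\qquad∎
$$
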